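\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\title{The Limits of Equal Incomes:\\ Welfare Bounds for Single Minded Agents with Divisible Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{competitive allocation from equal incomes} (CAEI) gives all agents the same budget and serves
everyone who can pay. Br\^anzei, Lv and Mehta showed that maximizing its welfare for single minded agents
is NP-hard, gave an algorithm for few agent types, and left open the case of few goods. We settle this case
for divisible goods and show how far the guarantees can be improved.

With $n$ agents of $T$ types and $m$ goods, a best CAEI can be found in time $\min\{2^T,(n+1)^m\}$, up to
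a polynomial factor. Even to tell whether a CAEI can serve all but $n^\epsilon$ agents or at most
$n^\epsilon$, the base $2$ is necessary under the Strong Exponential Time Hypothesis, and an exponent
linear in $m$ is necessary under the Exponential Time Hypothesis (ETH).

Let $\OPT$ be the largest number of agents that the supply can serve. If the demands are distinct, a
polynomial time auction finds a CAEI serving at least $\lfloor \OPT/m\rfloor$ agents, and the worst case
price of fairness is exactly $2m-1$. If the demands are in general position, $\OPT-(m-1)$ agents can be
served. Examples show that both guarantees are best possible. Under ETH, neither the factor $m$ nor the
additive loss $m$ can be reduced by a constant fraction in time $f(m)|I|^{o(m)}$, where $|I|$ is the input
length, even if the benchmark is the best CAEI instead of $\OPT$.
\end{abstract}

\section{Introduction}

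A classical way to share resources fairly is to hand out equal amounts of artificial money and let prices
decide who gets what~\cite{Varian}. Nobody can then envy a neighbor, whose bundle was on sale to all. The
method is attractive for a computing cluster, where many users compete for a handful of resources such as
processors, memory and bandwidth. These users are often \emph{single minded}: a job runs if its whole
request is met, and is worthless otherwise.

Br\^anzei, Lv and Mehta~\cite{BLM} introduced the competitive allocation from equal incomes (CAEI) for such
agents, following work on indivisible goods by Br\^anzei, Hosseini and Miltersen~\cite{BHM}. For divisible
goods, they proved that a CAEI always exists, that maximizing the number of agents it serves is NP-hard,
and that a best one can be found by trying all $2^T$ sets of agent types. Their hardness proof uses more
goods than agents. They asked what happens with constantly many goods and, more broadly, which instances
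are easy. They gave no approximation guarantee, and no bound on the welfare lost by requiring a CAEI.

The closest later work we know is by Inamdar, Jain and Pandey~\cite{IJP}, on envy-free allocations of
indivisible goods with Leontief utilities. They show that exact welfare maximization is W[1]-hard in the
number of goods. They also obtain $n^{1-\epsilon}$ inapproximability from \textsc{Set Packing}, using more
goods than agents; the reduction in~\cite{BLM} gives the same for CAEI. Hardness of packing cannot produce
such a gap when $m$ is small, since rounding down a basic solution of the packing linear program loses
fewer than $m$ agents. Our lower bounds come instead from the need to find supporting prices. The welfare
of item prices for single minded buyers has also been studied when money has value~\cite{FGL}, and when
buyers with equal budgets arrive in sequence and may find their goods sold out~\cite{DMS}.

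\subsection{Our Contribution}

All our results concern divisible goods. Write $W$ for the largest welfare of a CAEI and $\OPT$ for the
largest welfare of any allocation. Call a task \emph{hard in $m$} if it is NP-hard, is W[1]-hard with
parameter $m$, and under ETH has no algorithm with running time $f(m)|I|^{o(m)}$ for any computable $f$.
Let $\epsilon>0$ be any small constant. What can be achieved depends on the ties among the demands.

\begin{itemize}
\item \textbf{Arbitrary demands.} A best CAEI can be computed in polynomial time for each fixed $m$
(Theorem~\ref{thm:exact}). However, distinguishing $W\ge n-n^\epsilon$ from $W\le n^\epsilon$ is hard in
$m$ (Theorem~\ref{thm:gap}). Under the Strong Exponential Time Hypothesis (SETH), the base of the $2^T$
algorithm of~\cite{BLM} cannot be lowered even for this task (Theorem~\ref{thm:seth}).

\item \textbf{Distinct demands.} A CAEI of welfare at least $\lfloor\OPT/m\rfloor$ can be computed in
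polynomial time (Theorem~\ref{thm:auction}). This bound is attained for all $m\ge2$ and all values
$W\ge1$, and the worst ratio $\OPT/W$ is exactly $2m-1$ (Theorem~\ref{thm:tight}). Reaching welfare
$\lfloor(1+\epsilon)W/m\rfloor$ is hard in $m$ (Theorem~\ref{thm:distinct}).

\item \textbf{Demands in general position.} A CAEI of welfare at least $\OPT-(m-1)$ can be computed in
polynomial time, and this bound is attained (Theorem~\ref{thm:lp}). Reaching welfare $W-(1-\epsilon)m$ is
hard in $m$ (Theorem~\ref{thm:generic}).
\end{itemize}

\section{Background}

There are $n$ agents and $m$ divisible goods, and good $j$ has supply $\sigma_j>0$. Agent $i$ has a demand
vector $v_i$ with $0\le v_{ij}\le\sigma_j$. The agent is \emph{happy} with a bundle $x_i$ if $x_i\ge v_i$,
and the \emph{welfare} of an allocation is the number of happy agents. Agents with equal demands have the
same \emph{type}. All data are rational and the agents are listed individually. Changing the unit of each
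good recovers the model of~\cite{BLM}, in which all supplies are one. We write $e_j$ for a unit vector,
$\one$ for the all-ones vector, and $|p|=\sum_j p_j$ for $p\ge0$.

A CAEI consists of prices $p\ge0$ and bundles $x_i\ge0$ such that:
\begin{itemize}
\item the whole supply is handed out, that is, $\sum_i x_i=\sigma$;
\item $p\cdot x_i\le1$ for every agent $i$;
\item every agent in $S(p)=\{i: p\cdot v_i\le 1\}$ is happy.
\end{itemize}
We call $p\cdot v_i$ the \emph{cost} of agent $i$. A set $S$ of agents \emph{over-demands} good $j$ if
$\sum_{i\in S}v_{ij}>\sigma_j$, and is \emph{feasible} if it over-demands no good. Thus $\OPT$ is the
largest size of a feasible set. A CAEI always exists~\cite[Theorem~1]{BLM}, and it can be described by its
prices alone.

\begin{lemma}\label{lem:prices}
A vector $p\ge0$ is the price vector of a CAEI if and only if $S(p)$ is feasible and $p\cdot\sigma\le n$.
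In that case the happy agents are exactly $S(p)$, and the bundles can be computed from $p$ in polynomial
time.
\end{lemma}
\begin{proof}
A happy agent satisfies $p\cdot v_i\le p\cdot x_i\le1$, so the happy set is $S(p)$ and must be feasible.
Adding up the budget constraints gives $p\cdot\sigma\le n$. Conversely, give each agent in $S(p)$ its
demand. The price of the leftover goods is at most the total unspent money, so they can be divided among
all agents in proportion to unspent money. If no money is left, the leftover is free and can go to anyone.
\end{proof}

Three of our reductions start from \textsc{Clique}:
\begin{quote}\emph{Given a graph $G$ on the vertices $\{1,\dots,\nu\}$ with at least one edge, and an
integer $2\le k\le\nu$, does $G$ have $k$ pairwise adjacent vertices?}\end{quote}
This problem is NP-hard and W[1]-hard in $k$, and under ETH it has no $f(k)\nu^{o(k)}$ time
algorithm~\cite{CHKX}. A polynomial time reduction with $m=O(k)$ therefore shows that a task is hard in
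$m$.

The three reductions share a set of agents that we call the \emph{gate}. Its encoding of cliques by linear
constraints is due to Giannopoulos, Knauer and Rote~\cite[Section~5]{GKR}. We add a margin and turn the
constraints into demands.

\begin{lemma}\label{lem:gate}
Given $(G,k)$, let $d=k+1$. One can compute in polynomial time integers $r>s\ge2$, a rational
$\rho\in(0,\frac18)$, and distinct vectors $g_1,\dots,g_r\in[\frac12,\frac32]^d$ with these properties.
\begin{enumerate}
\item[(a)] In every coordinate, any $s$ of the vectors sum to at most $s+\frac18$, and any $s+1$ sum to at
least $s+\frac78$.
\item[(b)] If $G$ has a $k$-clique, there is $y^*\ge0$ with $|y^*|=1$ such that $y^*\cdot g_i\le1-\rho$ for
exactly $s$ indices, and $y^*\cdot g_i\ge1+\rho$ for all others.
\item[(c)] If $G$ has no $k$-clique, then every $y\ge0$ satisfies $y\cdot g_i\le(1-\rho)|y|$ for at least
$s+1$ indices.
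\end{enumerate}
\end{lemma}
\begin{proof}
For $y\in\mathbb R^d_{\ge0}$ with $|y|=1$, put $\xi_a=k\nu y_a$ for $a=1,\dots,k$. A \emph{test} is a pair
$(L,F)$, where $L$ is a linear form and $F$ is a set of integers. We use the tests
\[
(\xi_a,\{1,\dots,\nu\})\ \text{ for each } a,\qquad
(\nu\xi_a+\xi_b,\{\nu u+u': u,u'\text{ adjacent}\})\ \text{ for each } a<b.
\]
Let $K=2(\nu+2)$. For each test and each $z\in F$, take the two functions $1\pm K(L-z)$. These are pairwise
distinct affine functions of $\xi$. Since $|y|=1$, they can be written as $w_1\cdot y,\dots,w_r\cdot y$ for
distinct integer vectors $w_i$. Here $r=2\sum|F|$, and we set $s=\sum(|F|-1)$, with both sums taken over
the tests. Note that $r>s\ge k(\nu-1)\ge2$.

Say that $w_i$ \emph{fails} at $y$ if $w_i\cdot y\le-1$. Of the two functions for $z$, exactly one fails
if $|L-z|\ge2/K$, and neither fails otherwise. At most one integer $z$ has $|L-z|<2/K$. A test thus
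contributes $|F|-1$ failures if $F$ contains such a $z$, and $|F|$ failures if not.

Suppose there are at most $s$ failures. Then for each $a$ there is a vertex $u_a$ with $|\xi_a-u_a|<2/K$,
and for each $a<b$ there are adjacent $u,u'$ with
\[
|(\nu u_a+u_b)-(\nu u+u')|<(\nu+2)\cdot 2/K=1 .
\]
This forces $(u_a,u_b)=(u,u')$, so $u_1,\dots,u_k$ form a clique. Conversely, given a clique, put
$y^*_a=u_a/(k\nu)$ for $a\le k$ and $y^*_d=1-\sum_{a\le k}y^*_a\ge0$. Then every $L$ takes a value in its
set $F$, so exactly $s$ functions fail and the others are at least $1$.

Finally, let $\rho=1/\big(8(s+1)\max_{i,j}|w_{ij}|\big)$ and $g_i=\one+\rho w_i$. Each coordinate of $g_i$
is within $1/(8(s+1))$ of $1$, which gives (a). The identity $y\cdot g_i=|y|+\rho\,w_i\cdot y$ gives (b),
and gives (c) for $|y|=1$. Scaling extends (c) to all $y\ge0$.
\end{proof}

\section{Arbitrary Demands}

We start with the exact algorithm against which the lower bounds are measured. It enumerates cells of the
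price space, a standard method for markets with few goods (see, e.g.,~\cite{DK}).

\begin{theorem}\label{thm:exact}
A welfare maximizing CAEI can be computed in time $\min\{2^T,(T+1)^m\}\cdot|I|^{O(1)}$.
\end{theorem}
\begin{proof}
Insert the types one at a time, and maintain the list of all restrictions of the sets $S(p)$, $p\ge0$, to
the types inserted so far. Each entry has two candidate extensions. Testing a candidate means solving a
system of weak and strict linear inequalities in $p$, which takes polynomial time.

Multiplying $p$ by a number slightly below $1$ preserves $S(p)$ and moves $p$ off all the hyperplanes
$p\cdot v_i=1$. Different entries therefore correspond to different open cells in an arrangement of at most
$T$ hyperplanes in $\mathbb R^m$. There are at most $\sum_{j\le m}\binom Tj\le\min\{2^T,(T+1)^m\}$ such
cells. At the end, discard the infeasible sets and test the others again with the extra constraint
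$p\cdot\sigma\le n$. By Lemma~\ref{lem:prices}, a largest surviving set is optimal.
\end{proof}

The exponent must remain linear in $m$ even for a very coarse estimate of $W$. The reason is that a large
crowd of identical agents can be kept out by a few others, who can pay whenever the crowd can.

\begin{theorem}\label{thm:gap}
For every fixed $\epsilon\in(0,\frac12)$, distinguishing $W\ge n-n^\epsilon$ from $W\le n^\epsilon$ is hard
in $m$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:gate} and let $n=r^{\lceil1/\epsilon\rceil}$, so that $r\le n^\epsilon<n/2$. There are
$r$ gate agents with demands $g_i$, and a crowd of $n-r$ agents with demand $\one$. Each of the $m=k+1$
goods has supply $n-r+s+\frac12$.

If $G$ has a $k$-clique, take $p=y^*$. Then $S(p)$ consists of the crowd and $s$ gate agents, and is
feasible by (a). Also $p\cdot\sigma=n-r+s+\frac12\le n$. Hence $W\ge n-r$.

If $G$ has no $k$-clique, consider any prices at which the crowd can pay, that is, $|p|\le1$. By (c), at
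least $s+1$ gate agents can pay as well, so $S(p)$ is infeasible by (a). No CAEI serves any member of the
crowd, and $W\le r$.
\end{proof}

The same idea shows that the enumeration of all sets of types in~\cite{BLM} is essentially optimal.

\begin{theorem}\label{thm:seth}
Assume SETH, and fix $\epsilon\in(0,\frac12)$ and $\gamma\in(0,1)$. With the number of goods unrestricted,
no algorithm distinguishes $W\ge n-n^\epsilon$ from $W\le n^\epsilon$ in time $(2-\gamma)^T|I|^{O(1)}$.
\end{theorem}
\begin{proof}
We reduce from $k$-\textsc{Hitting Set}:
\begin{quote}\emph{Given a nonempty family $\mathcal C$ of nonempty subsets of $\{1,\dots,r\}$, each of
size at most $k$, and an integer $1\le h<r$, is there a set of at most $h$ elements that meets every member
of $\mathcal C$?}\end{quote}
Cygan et al.~\cite{Cygan} proved that under SETH, for every $c<2$ there is a $k$ for which this problem
cannot be solved in time $O(c^r)$.

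Let $n=r^{\lceil1/\epsilon\rceil}$. Create a good $0$ with supply $n-1$, a good $i$ with supply $n-r+h+1$
for each element $i$, and a good $C$ with supply $n-r+|C|-1$ for each $C\in\mathcal C$. A crowd of $n-r$
agents has demand $\one$. For each element $i$, one more agent demands one unit of good $0$, $h+1$ units of
good $i$, and one unit of each good $C$ with $i\in C$. Thus $T=r+1$, and the instance has size $r^{O(1)}$
for fixed $k$ and $\epsilon$.

Suppose $H$ is a hitting set, padded to size exactly $h$. Let $\lambda=1/(hn)$. Price good $0$ at
$1-h\lambda$, each good in $H$ at $\lambda$, and all other goods at zero. Crowd members cost $1$, agents in
$H$ cost $1+\lambda$, and the others cost $1-h\lambda$. So $S(p)$ omits exactly $H$, and is feasible
because $H$ meets every $C$. Moreover $p\cdot\sigma\le n-1+h\lambda n=n$. Hence
$W\ge n-r\ge n-n^\epsilon$.

Conversely, suppose a CAEI serves more than $n^\epsilon\ge r$ agents. It then serves the whole crowd, so
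$|p|\le1$. By feasibility on the goods $C$, the set $H$ of unhappy element agents is a hitting set. Put
$P=p_1+\dots+p_r$. An agent $i\in H$ costs more than a crowd member, although it demands no more than a
crowd member of good $0$ and of each good $C$. Therefore $(h+1)p_i>P$. Summing over $H$ gives
$(h+1)P>|H|P$, so $|H|\le h$.

The assumed algorithm would thus solve $k$-\textsc{Hitting Set} in time $O((2-\gamma/2)^r)$ for every $k$.
\end{proof}

\section{Distinct Demands}

Both reductions above use identical agents. We now show that without them, a $1/m$ fraction of the
unconstrained optimum, rounded down, can always be served. The algorithm raises the prices of over-demanded
goods, as in a clock auction~\cite{PRRS}, and uses distinctness only to break the last tie.

\begin{theorem}\label{thm:auction}
If the demands are distinct, a CAEI of welfare at least $\max\{1,\lfloor\OPT/m\rfloor\}$ can be computed in
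polynomial time.
\end{theorem}
\begin{proof}
Normalize all supplies to one. If the set of all agents is feasible, take $p=0$. Otherwise start with $p=0$
and let $A$ contain all agents. Repeat the following round.
\begin{enumerate}
\item Let $J$ be the set of goods over-demanded by $A$.
\item Raise the prices in $J$ at the same rate until some agent in $A$ costs $1$. Let $E$ be the set of
agents in $A$ who now cost $1$.
\item If $A\setminus E$ is feasible, stop. Otherwise replace $A$ by $A\setminus E$.
\end{enumerate}
At the start of a round, $A$ is infeasible, its members cost less than $1$, and all other agents cost at
least $1$. Each round therefore raises prices by a positive finite amount, and there are at most $n$ rounds.
The price increments solve a triangular linear system whose coefficients are sums of demands, so they have
polynomial bit length.

From now on, $A,J,E$ refer to the last round and $p$ to the final prices. Sort $E$ in increasing
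lexicographic order of the distinct keys
\[
\Big(-\sum_{j\in J}v_{ij},\ v_{i1},\dots,v_{im}\Big).
\]
Let $S$ consist of $A\setminus E$ and the longest prefix of $E$ that keeps the set feasible. Since $A$ is
infeasible, there is a next agent $i^*\in E$, and $B=S\cup\{i^*\}$ is infeasible. A single agent is always
feasible, so $|S|\ge1$.

\medskip\noindent\emph{Some CAEI serves exactly $S$.} Consider the potential
\begin{equation}\label{eq:phi}
\Phi(q)=|q|+\sum_{i=1}^n\max\{0,1-q\cdot v_i\}.
\end{equation}
It equals $n$ at $q=0$. During a round, each rising price changes $\Phi$ at a rate equal to one minus the
active agents' demand for that good, which is negative. Hence $|p|\le\Phi(p)<n$.

Let $p(\alpha)=p-\alpha\sum_{j\in J}e_j+(\alpha^2,\alpha^3,\dots,\alpha^{m+1})$. The following statements
hold for all sufficiently small $\alpha>0$.
\begin{itemize}
\item The vector $p(\alpha)$ dominates the prices at the start of the last round. So it is nonnegative, and
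agents outside $A$ cost at least $1$.
\item Agents in $E$ cost less than $1$, since each has positive demand for some good in $J$. Their costs
strictly increase along the chosen order.
\item Agents in $A\setminus E$ cost less than every agent in $E$.
\end{itemize}
Thus $S$ is exactly the set of agents who cost less than $c(\alpha)=p(\alpha)\cdot v_{i^*}$. As
$\alpha\to0$, we have $|p(\alpha)|/c(\alpha)\to|p|<n$. For small $\alpha$ and $\theta$ slightly below
$c(\alpha)$, the prices $q=p(\alpha)/\theta$ therefore satisfy $S(q)=S$ and $|q|\le n$. Since such prices
exist, linear programming finds some in polynomial time, and Lemma~\ref{lem:prices} supplies the bundles.

\medskip\noindent\emph{The set $S$ is large.} If $|B|>\OPT$, then $|S|=\OPT$ and we are done. Assume
$|B|\le\OPT$. The set of over-demanded goods only shrinks from round to round, so the goods in $J$ were
raised in every round and share the highest price $\pi>0$. The set $B\subseteq A$ over-demands one of them,
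so its total cost exceeds $\pi$. At the prices $p$, nobody outside $B$ is cheaper than a member of $B$. The
average cost in $B$ is therefore at most the average cost in a largest feasible set, whose total cost is at
most $|p|\le m\pi$. Consequently
\[
\frac{\pi}{|S|+1}<\frac{m\pi}{\OPT}.
\]
That is, $\OPT<m(|S|+1)$, or equivalently $|S|\ge\lfloor\OPT/m\rfloor$.
\end{proof}

To show that the factor $m$ is necessary, we add agents who allow only one good at a time to be cheap. Fix
integers $h\ge2$ and $t\ge1$, and set
\[
\beta=t+1-\frac1{2h},\qquad \delta=\frac1{4h(t+1)^2}.
\]
Take $h$ \emph{main} goods with supply $\beta$ each. For every ordered pair $(j,j')$ of different main
goods, introduce $t+1$ \emph{guards} with demands
\[
(1-\ell\delta)e_j+\ell\delta e_{j'},\qquad \ell=1,\dots,t+1.
\]
Here $\ell\delta\le\frac1{16}$, so all these demands are distinct. An agent \emph{belongs to} the main good
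$j$ if it demands at least $1-(t+1)\delta$ of it. In particular, the guards of $(j,j')$ belong to $j$.

\begin{lemma}\label{lem:guards}
In every CAEI of an instance that contains these goods and guards:
\begin{enumerate}
\item[(i)] at most $t$ happy agents belong to any one main good;
\item[(ii)] $p_j+p_{j'}>2$ for any two main goods, so at most one main good has price at most $1$;
\item[(iii)] every happy guard belongs to a good of price at most $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) holds because $(t+1)(1-(t+1)\delta)=t+1-\frac1{4h}>\beta$. For (ii), assume $p_j\le p_{j'}$. Each
guard of $(j,j')$ costs at most $(p_j+p_{j'})/2$, and by (i) one of them costs more than $1$. For (iii), the
cost of a guard of $(j,j')$ is a convex combination of $p_j$ and $(p_j+p_{j'})/2$. The second number exceeds
$1$, so the guard can pay only if $p_j\le1$.
\end{proof}

\begin{theorem}\label{thm:tight}
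For all $m\ge2$ and $t\ge1$, there is an instance with $m$ goods and distinct demands in which $W=t$ and
$\OPT=m(t+1)-1$. The largest ratio $\OPT/W$ over all instances with $m$ goods and distinct demands is
exactly $2m-1$.
\end{theorem}
\begin{proof}
Take $h=m$ main goods and their guards. Let $R=m(t+1)-1$, so that $\beta=(R+\frac12)/m$. Add $R$
\emph{central} agents with demands $c_1\one,\dots,c_R\one$, where the $c_i$ are distinct rationals in
$[1/m,\beta/R]$. The central agents form a feasible set, so $\OPT\ge R$.

In a CAEI the average price exceeds $1$, by Lemma~\ref{lem:guards}(ii). Hence no central agent can pay. By
the same lemma, all happy guards belong to one good, and there are at most $t$ of them. So $W\le t$.

Theorem~\ref{thm:auction} gives $W\ge1$ and $\OPT\le m(W+1)-1$ on every instance with distinct demands.
Here this forces $W=t$ and $\OPT=R$. In general it gives $\OPT/W\le2m-1$, which our instance attains at
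$t=1$.
\end{proof}

One could still hope to find a better CAEI whenever there is one. Connecting the guards to the gate rules
this out: a clique allows all main goods to be used at once, and without a clique only one can be used in
any substantial amount.

\begin{theorem}\label{thm:distinct}
For every fixed $\epsilon\in(0,1)$, computing a CAEI of welfare at least $\lfloor(1+\epsilon)W/m\rfloor$ on
instances with distinct demands and $m\ge2$ is hard in $m$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:gate}, and let $c=\lceil3/\epsilon\rceil$, $h=cd$ and $t=c(s+1)$. Take $h$ main goods
with their guards, and $d$ \emph{side} goods with supply $s+\frac12$ each. Thus $m=h+d=O(k)$. The gate
agents demand $g_1,\dots,g_r$ from the side goods and nothing else. For each main good $j$, add $t$
\emph{clients} with demands
\[
(1-\ell\delta)e_j+\ell\delta\,\one_{\rm side},\qquad \ell=1,\dots,t,
\]
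where $\one_{\rm side}$ is one unit of every side good. These clients belong to $j$. All demands are
distinct, and the construction takes polynomial time.

Suppose $G$ has a $k$-clique. Price each main good at $1+\delta\rho/2$ and the side goods at
$(1-\rho/2)y^*$. No guard can pay. A client costs at most $1+\delta\rho/2-\ell\delta\rho/2\le1$. Exactly $s$
gate agents can pay, because $(1-\rho/2)(1+\rho)>1$. Together, the agents who can pay demand at most
$t<\beta$ of each main good, and at most $s+\frac18+ht^2\delta<s+\frac12$ of each side good. The total price
of the main goods is
\[
h\beta(1+\delta\rho/2)\le h(t+1)-\tfrac12+h(t+1)\delta\le h(t+1),
\]
which is at most the number of guards. The total price of the side goods is at most $s+\frac12\le r$. So
$p\cdot\sigma\le n$, and $W\ge ht$ by Lemma~\ref{lem:prices}.

Suppose $G$ has no $k$-clique, and consider a CAEI with side prices $y$. By Lemma~\ref{lem:gate}(a), at most
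$s$ gate agents are happy. By Lemma~\ref{lem:gate}(c), this forces $|y|>1$. A client of good $j$ costs
$(1-\ell\delta)p_j+\ell\delta|y|$, and so can pay only if $p_j<1$. By Lemma~\ref{lem:guards}, all happy
clients and guards belong to a single good, and there are at most $t$ of them. Hence $W\le t+s$.

Finally, $m=(1+1/c)h$ and $(1+1/c)^2\le1+\epsilon$. If there is a $k$-clique, then
\[
\frac{(1+\epsilon)W}{m}\ge\frac{(1+\epsilon)t}{1+1/c}\ge(1+1/c)t=t+s+1.
\]
A CAEI with the stated guarantee thus serves more than $t+s$ agents exactly when $G$ has a $k$-clique.
\end{proof}

\section{Demands in General Position}

The guards of a pair of goods lie on a line, and a small perturbation would destroy this property. We say
that the demands are in \emph{general position} if no $m+1$ agents have their demands on a common affine
hyperplane of $\mathbb R^m$. The loss then becomes additive. The upper bound below adapts the usual argument
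for dual prices in packing problems (see, e.g.,~\cite{AWY}).

\begin{theorem}\label{thm:lp}
If the demands are in general position, a CAEI of welfare at least $\OPT-(m-1)$ can be computed in
polynomial time. For every $m\ge2$, some such instance has $W=\OPT-(m-1)$.
\end{theorem}
\begin{proof}
Normalize all supplies to one. If the set of all agents is feasible, take $p=0$. Otherwise the program
\[
\Lambda=\max\Big\{\sum_i z_i:\ \sum_i z_iv_i\le\one,\ 0\le z_i\le1\Big\}
\]
has $\OPT\le\Lambda<n$. Its dual minimizes the function $\Phi$ of~\eqref{eq:phi} over nonnegative prices.
Let $z$ and $p$ be optimal, so that $|p|\le\Lambda<n$. By complementary slackness, $z_i=1$ on the set $S$ of
agents who cost less than $1$, and $z_i=0$ for agents who cost more than $1$. By general position, at most
$m$ agents cost exactly $1$. If all of those have $z_i=1$, then $p$ gives a CAEI of welfare $\Lambda$.
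Otherwise $\OPT\le\Lambda<|S|+m$, and multiplying $p$ by a number slightly above $1$ gives a CAEI that
serves $S$.

For the example, let $\kappa=1/(3m^2)$. One \emph{small} agent demands $2\kappa\one$. For each good $j$, a
\emph{large} agent demands $(1-4\kappa)e_j+3\kappa\one$. Finally, $m-1$ \emph{central} agents demand
$(1/m+3\kappa)\one$. We have four strict inequalities:
\begin{itemize}
\item a central demand exceeds the average of the large demands in every coordinate;
\item a large demand exceeds the small demand in every coordinate;
\item large agent $j$ and the small agent together need $1+\kappa>1$ of good $j$;
\item the small and central agents together need $1-1/m+(3m-1)\kappa<1$ of each good.
\end{itemize}
All coordinates lie in $(0,1)$, so we can perturb the demands into general position and keep these
inequalities. If a central agent can pay, so can a large one. If a large agent can pay, so can the small
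one, which is infeasible. Hence $W\le1$, while $\OPT\ge m$.
\end{proof}

As with distinct demands, comparing with the best CAEI instead of $\OPT$ does not help.

\begin{theorem}\label{thm:generic}
For every fixed $\epsilon\in(0,1)$, computing a CAEI of welfare at least $W-(1-\epsilon)m$ on instances with
demands in general position is hard in $m$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:gate} and set
\[
h=\lceil(d+2)/\epsilon\rceil,\qquad \eta=\frac1{8h},\qquad \kappa=\frac\eta h,\qquad
\tau=\frac{\rho\kappa}4 .
\]
There are $h$ main goods with supply $1+3\kappa/2$ and $d$ side goods with supply $s+\frac12$, so
$m=h+d=O(k)$. The gate agents demand $g_1,\dots,g_r$ from the side goods. Each main good $j$ has one
\emph{blocker} and one \emph{client}, with respective demands
\[
b_j=e_j+\kappa\one_{\rm main},\qquad a_j=(1-\eta)b_j+\eta\one_{\rm side},
\]
where $\one_{\rm main}$ is one unit of every main good. Thus $n=2h+r$.

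To reach general position, number the agents and add $\lambda(i,i^2,\dots,i^m)$ to the demand of agent $i$.
For any $m+1$ agents, the determinant that tests affine independence is a polynomial in $\lambda$. Its
leading coefficient is a nonzero Vandermonde determinant, and all its coefficients are rationals of
uniformly polynomial bit length. By Cauchy's root bound, we can compute a $\lambda>0$ of polynomial bit
length that lies below all positive roots of these polynomials and satisfies $\lambda\le\tau/n^{m+1}$.

The perturbation raises the demand of any set for any good by at most $\tau$; in particular, each individual
demand stays within the supply. Since all supplies are at least $1$, prices with $p\cdot\sigma\le n$ have
$|p|\le n$. At such prices the perturbation raises each cost by at most $\tau$. The symbols $a_j,b_j,g_i$
continue to denote the unperturbed vectors.

Suppose $G$ has a $k$-clique. Price each main good at $(1+\tau)/(1+h\kappa)$ and the side goods at
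$(1-\rho/2)y^*$. Then $p\cdot\sigma\le2h+r=n$. A blocker costs at least $1+\tau$, and a client costs at most
\[
(1-\eta)(1+\tau)+\eta(1-\rho/2)+\tau\le1+2\tau-\eta\rho/2\le1 .
\]
Exactly $s$ gate agents can pay, since $1-\rho+\tau<1<(1-\rho/2)(1+\rho)$. The agents who can pay demand at
most $(1-\eta)(1+h\kappa)+\tau\le1+\tau$ of each main good, and at most $s+\frac18+h\eta+\tau<s+\frac12$ of
each side good. So they are feasible, and $W\ge s+h$.

Suppose $G$ has no $k$-clique, and consider a CAEI with side prices $y$. At most $s$ gate agents are happy.
At most one blocker is happy, since any two need at least $1+2\kappa$ of some main good. Assume that client
$j$ is happy. Then blocker $j$ is not, because together they over-demand good $j$. It follows that
$p\cdot b_j>1-\tau$, and therefore
\[
1\ge p\cdot a_j>(1-\eta)(1-\tau)+\eta|y| .
\]
This gives $|y|\le1+\tau/\eta\le1+\rho/4$. By Lemma~\ref{lem:gate}(c), at least $s+1$ gate agents cost at
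most $(1-\rho)(1+\rho/4)+\tau<1$, a contradiction. So no client is happy, and $W\le s+1$.

Since $h-(1-\epsilon)m\ge\epsilon h-d\ge2$, a CAEI with the stated guarantee serves more than $s+1$ agents
exactly when $G$ has a $k$-clique.
\end{proof}

\section{Relation to Envy-Freeness}

An allocation is \emph{envy-free} if no unhappy agent would be happy with the bundle of another. Br\^anzei,
Lv and Mehta showed that every CAEI is envy-free and that the converse fails. In their examples, the
envy-free allocation without supporting prices serves nobody, and they view CAEI as a way to discard the
least desirable envy-free allocations. Our constructions show that it can also discard the best ones.

\begin{theorem}\label{thm:ef}
Over instances with $m\ge2$ goods and distinct demands, the largest ratio between the welfare of an
envy-free allocation of the whole supply and $W$ is exactly $2m-1$.
\end{theorem}
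\begin{proof}
The upper bound follows from Theorem~\ref{thm:tight}. In the instance of that theorem with $t=1$, divide the
supply equally among the $R=2m-1$ central agents. All of them are happy. Each bundle holds
$\beta/R=(1+\frac1{2R})/m\le\frac7{12}$ of every good, while a guard needs at least $\frac{15}{16}$ of some
good. So nobody envies anyone.
\end{proof}

With identical agents, the gap is linear in $n$ already for two goods.

\begin{example}
Let $n\ge4$, and let two goods have supply $n-2$ each. A crowd of $n-2$ agents has demand $(1,1)$, and two
more agents demand $(\frac12,\frac32)$ and $(\frac32,\frac12)$. Serving the crowd uses the whole supply and
is envy-free. If the crowd can pay, however, so can one of the other two agents, which is infeasible. Hence
$W\le2$.
\end{example}

\section{Discussion}

For divisible goods, a best CAEI is computable in polynomial time when either the number of goods or the
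number of types is fixed. Under ETH and SETH respectively, the exponential dependence on these parameters is
unavoidable, even for coarse approximation. For distinct demands and for demands in general position, simple
algorithms meet the worst case existence bounds, and improving their loss by a constant fraction is hard in
$m$.

Our bounds fix the exponent of the exact algorithm only up to a constant factor, and it would be interesting
to know whether $|I|^{(1-\epsilon)m+O(1)}$ time is possible. We have also not addressed the discrete model
of~\cite{BLM}. There the leftover copies cannot be divided in proportion to unspent money, so
Lemma~\ref{lem:prices} no longer applies.

\end{document}
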